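# Tight Limits of One-Pass Graph Labeling for Consecutive-Block Channel Allocation in SC-FDMA

Claude

*Autonomous unpublished manuscript*

**Abstract**—The graph labeling algorithm (GLA) of Lei, Yuan, Ho, and Sun allocates consecutive channel blocks to $M$ users while keeping $K$ labels per bucket. We determine the best worst-case guarantee that any rule for selecting these labels can achieve. The rules considered make one pass over the channels, do not see later channels, and never remove a block from a label. They may use randomization and unlimited computation. For utility maximization, the optimal approximation factor is $(1+o(1))\ln(M/\ln K)$ whenever $K\to\infty$ and $\ln K=o(M)$. The lower bound holds already for the Shannon sum rate at fixed per-channel power, and implies that any constant factor requires $2^{\Omega(M)}$ labels. The matching rule handles arbitrary nonnegative utilities, and is deterministic if $K\ge\ln^2M$. GLA itself is far from this limit: for the sum rate at fixed per-channel power, its factor is $\Theta(\sqrt M)$ for every $K$ from $1$ to $2^{\sqrt M}$.

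**Keywords:** approximation, channel allocation, graph labeling, lower bound, single carrier frequency division multiple access

## I. INTRODUCTION

Localized single-carrier frequency-division multiple access (SC-FDMA) gives each user one interval of the spectrum. Lei et al. [1] represent such an allocation by a path in an acyclic graph. Their algorithm, GLA, scans the channels once, sorts partial solutions into buckets by their number of users, and retains up to $K$ high-valued labels per bucket. They prove that some finite $K$ gives the optimum, and that $K=1$ suffices, after small adaptations, for user-invariant or channel-invariant input. For general input, they study the effect of $K$ by simulation.

Utility maximization in this setting is a weighted job interval selection problem. It has polynomial-time 2-approximations that delete tentative assignments in a backward pass [2], [3]. Erlebach and Spieksma [4] obtain a constant factor in one pass by withdrawing earlier assignments. A labeling algorithm can discard a whole label, but it cannot withdraw an assignment from within one. These results therefore do not show what labeling can achieve.

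One-pass algorithms that hold several solutions have been studied for other problems under the name of width [5], [6]. The closest result that we know is due to Boyar et al. [7] and concerns online weighted matching with $n$ arriving edges. There, $O(\log n)$ bits of advice give the factor $O(\log n)$, and any constant factor requires $\Omega(n)$ bits. Since $b$ bits correspond to $2^b$ parallel solutions, these bounds describe the two ends of a trade-off, up to constant factors. Labels can, in addition, be pruned and branched again at every node.

In this paper, we find the trade-off for labeling, including its leading constant. The contributions are as follows.

- We prove that every one-pass labeling algorithm has factor at least $\lambda-5\ln\lambda-O(1)$ once $\lambda=\ln(M/\ln K)$ is sufficiently large. This holds for the Shannon sum rate at fixed per-channel power.
- We give a rule with factor $(1+o(1))\lambda$ for arbitrary nonnegative utilities, provided that $K\to\infty$ and $\ln K=o(M)$.
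- We construct fixed-power instances on which GLA has factor $\Omega(M/(\sqrt M+\ln K))$. We also prove the guarantee $O(\sqrt M)$ for every $K$ and all monotone utilities. Thus, at fixed power, raising $K$ from $1$ to $2^{\sqrt M}$ does not change the order of GLA's worst case.

Several tools come from earlier work. Offers that rise and then stop at random are familiar from one-way trading [8]. Our rule uses exponential prices [9], a division of the line into windows containing few intervals [10], representative families [11], [12], and classification of values by scale, as in [7]. Its distinguishing step is to price a user by the number of alternative solutions in which that user already appears.

## II. SYSTEM MODEL AND PROBLEM DEFINITIONS

There are $M$ users and $N$ channels. For nodes $0\le i<j\le N$, the block $(i,j]$ consists of channels $i+1,\dots,j$. Assigning block $b$ to user $x$ yields utility $u_{xb}\ge0$. An *allocation* assigns pairwise disjoint blocks to distinct users.

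**[Max-Utility]** Find an allocation of maximum total utility. Its value is denoted by OPT. □

**[Min-Power], [Min-Channel]** Find an allocation that meets a given rate demand of every user within the power limits, and minimizes the total power or the number of assigned channels, respectively. □

Utilities are *monotone* if enlarging a block never lowers its utility. They are *additive* if $u_{xb}=\sum_{j\in b}r_{xj}$ for rates $r_{xj}\ge0$. The utility simulated in [1] is

$$u_{xb}=\sum_{j\in b}B\log_2\left(1+\min\{P^u/|b|,P^s\}\,g_{xj}/\sigma^2\right).$$

Here $P^u$ and $P^s$ are the user and channel power limits, $B$ is the bandwidth, $g_{xj}$ is the gain, and $\sigma^2$ is the noise power. If $P^u\ge NP^s$, the per-channel power is fixed at $P^s$. The utility is then additive, and every nonnegative rate matrix arises from suitable gains. All our hard instances are of this kind.

A *label* $\ell$ at node $j$ is an allocation within $(0,j]$, with value $v_\ell$ and user set $\mathcal M_\ell$. It belongs to bucket $|\mathcal M_\ell|$. The empty label is present at every node. A *candidate* at node $j$ arises from a *parent* label stored at some node $i<j$. The parent is either copied, or extended by assigning $(i,j]$ to a user that it does not contain.

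A *one-pass $K$-labeling algorithm* visits nodes $1,\dots,N$ in order and stores at most $K$ candidates in each bucket. Its choice at node $j$ may depend arbitrarily on $M$, $N$, its random bits, and the data of all blocks within $(0,j]$. It returns the best label at node $N$, whose value is denoted by ALG. For **Max-Utility**, it has *factor* $\rho$ if $\mathrm{OPT}\le\rho\,\mathbb E[\mathrm{ALG}]$ on every instance with $M$ users. We write $\rho(M,K)$ for the infimum of the achievable factors, and put

$$\lambda=\ln(M/\ln K),\qquad K\ge2.$$

GLA [1, Algorithm 1] is one such algorithm. At each node, it fills the buckets in increasing order. It rejects a candidate $\ell$ if a nonempty label $\ell'$ at that node *dominates* it, meaning that $v_{\ell'}\ge v_\ell$ and $\mathcal M_{\ell'}\subseteq\mathcal M_\ell$. Otherwise, $\ell$ enters its bucket if there is room. If the bucket is full, $\ell$ replaces a least valuable label only if it is strictly better. Our results for GLA hold for every order of the candidates within a bucket.

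## III. LABEL COMPLEXITY

We begin with lower bounds that hold for every selection rule.

**Theorem 1.** *There is an absolute constant $C$ such that, if $K\ge2$ and $\lambda\ge C$, every one-pass $K$-labeling algorithm for **Max-Utility** has factor at least $\lambda-5\ln\lambda-C$. This holds on additive instances with $N\le M(\lambda^2+1)$.*

*Proof:* Set $\theta=e^{1/\lambda}$ and $T=\lfloor\lambda(\lambda-5\ln\lambda)\rfloor$, so that

$$\theta^T\le \frac{M}{\lambda^5\ln K}.\tag{1}$$

Let $A_0$ contain all users. Form $A_{t+1}$ by retaining each member of $A_t$ independently with probability $1/\theta$. The channels form phases $0,\dots,T$, each containing one channel per user. In phase $t$, user $x$ has rate $\theta^t$ on its own channel if $x\in A_t$. All other rates are zero.

Giving each user its last positive channel shows that, for large $\lambda$,

$$\mathbb E[\mathrm{OPT}]\ge M\Big(1+\sum_{t=1}^T(\theta^t-\theta^{t-1})\theta^{-t}\Big)\ge M(\lambda-5\ln\lambda).\tag{2}$$

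The last step uses $1-1/\theta\ge1/\lambda-1/(2\lambda^2)$.

Fix the algorithm's random bits. Let $\mathcal L_t$ contain all labels stored at nodes up to the end of phase $t$. This set is determined by $A_0,\dots,A_t$, and its size is at most $Q=K(M+1)(N+1)$. Since $\ln M=\lambda+\ln\ln K$, we have $\ln Q=O(\lambda\ln K)$. Define

$$\Phi_t=\max_{\ell\in\mathcal L_t}\big(v_\ell+\theta^t|A_t\setminus\mathcal M_\ell|\big).$$

Then $\Phi_0\le M$ and $\mathrm{ALG}\le\Phi_T$.

Take $\ell\in\mathcal L_{t+1}$, and let $\ell'$ be its last ancestor in $\mathcal L_t$, possibly $\ell$ itself. A user added after $\ell'$ earns at most $\theta^{t+1}$ in phase $t+1$, and earns nothing there unless it belongs to $A_{t+1}$. Only the first added block can reach into earlier phases. From those phases it earns at most $\sum_{s\le t}\theta^s\le\lambda\theta^{t+1}$. Hence

$$\Phi_{t+1}\le\max_{\ell'\in\mathcal L_t}\big(v_{\ell'}+\theta^{t+1}|A_{t+1}\setminus\mathcal M_{\ell'}|\big)+\lambda\theta^{t+1}.$$

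Condition on $A_0,\dots,A_t$. Each count $|A_{t+1}\setminus\mathcal M_{\ell'}|$ is binomial with mean $|A_t\setminus\mathcal M_{\ell'}|/\theta$. By Hoeffding's lemma, its deviation $Z_{\ell'}$ from the mean satisfies $\mathbb E[e^{zZ_{\ell'}}]\le e^{z^2|A_t|/8}$. Consequently,

$$\mathbb E\big[\max_{\ell'}Z_{\ell'}\big]\le\inf_{z>0}\Big(\frac{\ln Q}{z}+\frac{z|A_t|}{8}\Big)=\sqrt{|A_t|\ln Q/2}.$$

Now remove the conditioning. Since $\mathbb E|A_t|=M\theta^{-t}$, Jensen's inequality gives

$$\mathbb E[\Phi_{t+1}]\le\mathbb E[\Phi_t]+\theta^{1+t/2}\sqrt{M\ln Q/2}+\lambda\theta^{t+1}.$$

Summing the two geometric series and applying (1), we obtain

$$\mathbb E[\mathrm{ALG}]\le M+O\big(\lambda\sqrt{M\theta^T\ln Q}\big)+O(\lambda^2\theta^T)=M\big(1+O(1/\lambda)\big).$$

This remains true after averaging over the random bits. Comparison with (2) proves the theorem. ■

The bound tolerates some knowledge of later channels. An algorithm that receives $b$ arbitrary bits about the whole instance can be simulated with $2^bK$ labels, so the theorem applies with that budget. Looking ahead by $D\le M^c$ channels, for a fixed $c$, changes only the constant $C$. To see this, begin each phase with $D$ channels of rate zero.

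For the minimization problems, a standard counting argument gives the exact budget.

**Theorem 2.** *Let $M$ be even. For **Min-Power** and **Min-Channel**, every one-pass $K$-labeling algorithm has a feasible instance with $N=M$ on which it finds a feasible allocation with probability at most $K/\binom{M}{M/2}$. Conversely, some rule with $K=\binom{M}{M/2}$ solves every instance optimally.*

*Proof:* Let each of the first $M/2$ channels suffice, by itself, for any user's demand. Let each remaining channel suffice for the users in a uniformly random set $S$ of size $M/2$, and have zero gain for the others. Every feasible allocation gives one channel to each user. To find one, the algorithm must therefore store at node $M/2$ a label whose user set is the complement of $S$. The at most $K$ sets in that bucket are independent of $S$, which proves the first claim. For the converse, keep a best label for each user set. ■

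## IV. A PRICED LABELING ALGORITHM

### A. Motivation

Labels that contain the same users are unable to accept the same later offers. We therefore maintain several partial solutions, called *threads*, and raise the price of a user whenever a thread takes it. The threads advance one window of channels at a time. Within a window, a small family of labels preserves the options that a thread may need.

### B. Representative Labels

We use the skew two-families theorem [13]. Suppose that sets $X_1,\dots,X_z$ have size at most $m$, and sets $Y_1,\dots,Y_z$ have size at most $t-m$. If $X_g\cap Y_g=\emptyset$ for all $g$, and $X_g\cap Y_{g'}\ne\emptyset$ whenever $g<g'$, then $z\le\binom tm$.

Suppose that some user-block pairs are declared *admissible* and given real *scores*. Both are known by the time the last channel of the block is reached. An admissible allocation uses only such pairs, and its score is the sum of their scores. The next lemma applies the technique of [11], [12] to labels.

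**Lemma 3.** *Fix a node $p$ and an integer $t\ge1$. Starting from the empty allocation at $p$, a labeling procedure can keep, at each node $j\ge p$, a family $\mathcal R_j$ of at most $2^t$ admissible allocations with the following property. Let $A$ be an admissible allocation within $(p,j]$ with $m\le t$ users. Let $Y$ be a set of at most $t-m$ users not in $A$. Then some member of $\mathcal R_j$ has $m$ users, avoids $Y$, and scores at least as much as $A$.*

*Proof:* At node $j$, for each $m\le t$, scan the admissible candidates with $m$ users in order of nonincreasing score. Keep a candidate if some set of at most $t-m$ users avoids it but meets every candidate already kept for this $m$. The two-families theorem bounds the number kept by $\binom tm$, and these bounds sum to $2^t$. If any candidate avoids a set $Y$ with $|Y|\le t-m$, then so does a kept candidate of at least the same score.

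It thus suffices to find a suitable candidate, which we do by induction on $j$. The case $j=p$ is immediate. If $A$ does not use channel $j$, apply the hypothesis at $j-1$ and copy the resulting label. Otherwise, let the last block $(i,j]$ of $A$ belong to $x$. Apply the hypothesis at $i$ to the rest of $A$ and to $Y\cup\{x\}$. Then assign $(i,j]$ to $x$. ■

### C. Threads and Prices

Fix an integer $L\ge5$, and define

$$q=L^2+L,\qquad d=q\lceil e^L\rceil,\qquad\kappa=q\,2^{qd}.$$

For each integer $a$, procedure $\mathcal P_a$ targets block values in $[e^a,e^{a+L})$. We describe it with all utilities divided by $e^a$.

The procedure has $q$ threads, each with a *committed* label that is initially empty. If $n_x$ committed labels contain user $x$, the price of $x$ is

$$\pi_x=e^{n_x/L}.$$

The *surplus* of assigning $b$ to $x$ is $\min\{u_{xb},e^L\}-\pi_x$. The pair is admissible for a thread if $u_{xb}\ge1$ and $x$ is not in that thread's committed label. Starting at node $0$, the procedure repeats the following steps.

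1. Open a window. Each thread runs Lemma 3 with $t=qd$, using as scores the surpluses at the opening prices. It stores its committed label extended by each member of its family.
2. Close the window at the first node where some family contains an allocation with at most $d$ users and score at least $d$. If this never happens, close it at $N$.
3. Process the threads one at a time, beginning with one that caused the closure, if any. Each thread selects from its family an allocation with at most $d$ users that has maximum surplus at the *current* prices. It appends this allocation to its committed label, and the prices are updated.

Every new committed label is already stored at the closing node, so the next window can start there. The procedure stores at most $\kappa$ labels per node.

### D. Algorithm Summary

Let $U_j$ be the largest utility of a block within $(0,j]$. Call $\mathcal P_a$ *active* at node $j$ if

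$$U_j/(Me^L)<e^a\le U_j.$$

While $e^a>U_j$, the procedure has no admissible pair and needs only the empty label. Once $e^a\le U_j/(Me^L)$, we abandon it. The active indices form a set of at most $H=\lceil\ln M+L\rceil$ consecutive integers.

The *deterministic version* takes an integer $1\le k\le M$. It runs all procedures $\mathcal P_a$ in the manner just described. It also runs Lemma 3 from node $0$, with $t=k$, all pairs admissible, and utilities as scores. It stores at most $2^k+H\kappa$ labels per node.

The *randomized version* sets $k=1$, draws a uniform residue modulo $H$, and runs only the procedures whose index has that residue. It stores at most $2+\kappa$ labels per node. Both counts are totals over all buckets.

## V. OPTIMALITY RESULTS

Let $V_a$ be the largest value of a committed label when $\mathcal P_a$ is run through node $N$.

**Lemma 4.** *If the block values $w_x$ of an allocation all lie in $[e^a,e^{a+L})$, then*

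$$\sum_x(w_x-2e^a)\le(L+4)V_a.$$

*Proof:* Normalize $e^a$ to $1$, and write $V=V_a$. We call the blocks of the given allocation *reference blocks*.

We first show that the choice in Step 3 is optimal among *all* admissible allocations of the window with at most $d$ users. Let $A$ be such an allocation. Let $Z$ contain the users whose prices have risen since the window opened, so that $|Z|\le(q-1)d$. Apply Lemma 3 with $Y$ consisting of the members of $Z$ not in $A$. The resulting allocation has at least the opening score of $A$. Every price increase that affects it also affects $A$. Hence its current surplus is at least that of $A$.

It follows that every committed block has nonnegative surplus, since otherwise omitting it would give a better allocation. Thus $x$ is taken only when $\pi_x\le e^L$, and its final count satisfies $n_x\le L^2+1$. Every user is therefore absent from at least $L-1$ threads throughout the run.

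From now on, $\pi_x$ denotes the final price. Let $S$ and $P$ be the total surplus and total price of all committed blocks, each measured at the time of commitment. Then $S+P\le qV$. Summing the successive prices of each user, and using $e^{1/L}-1\le1/(L-1)$, gives

$$P=\sum_x\frac{\pi_x-1}{e^{1/L}-1}\ge(L-1)\sum_x(\pi_x-1).\tag{3}$$

Every window except possibly the last contributes at least $d$ to $S$. The number of boundaries between windows is thus at most $qV/d\le Ve^{-L}$. Each boundary is crossed by at most one reference block, so the crossing blocks have total value at most $V$.

Let $I$ be the set of users of the other reference blocks. Call such a block *cheap* if $w_x-\pi_x\ge1$. Fix a thread and a window, and consider the cheap blocks inside the window whose users never join the thread. There are at most $d$ of them. Otherwise, the first $d$ would have opening score at least $d$ and would end before the closing node. By Lemma 3, the window would then have closed earlier.

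By the optimality of Step 3, the thread gains in this window at least the sum of $w_x-\pi_x$ over these blocks. Each cheap block is counted for at least $L-1$ threads. Hence

$$S\ge(L-1)\sum_{x\in I}(w_x-\pi_x-1),\tag{4}$$

where blocks that are not cheap contribute negative terms. All summands in (3) are nonnegative, so adding (3) and (4) yields

$$\sum_{x\in I}(w_x-2)\le\frac{qV}{L-1}\le(L+3)V.$$

Adding the crossing blocks completes the proof. ■

**Theorem 5.** *For arbitrary nonnegative utilities, the deterministic version has factor at most*

$$2+\frac{L+4}{L-4}\Big(\ln\frac Mk+L+1\Big),$$

*and the randomized version has factor at most $1+\frac{L+4}{L-4}H$.*

*Proof:* Assume that $\mathrm{OPT}>0$, and fix an optimal allocation. By Lemma 3, both versions satisfy $\mathrm{ALG}\ge U_N$. A value $w>0$ lies in $[e^a,e^{a+L})$ for exactly $L$ integers $a$. For these integers $\sum_ae^a<2w$, and so

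$$\sum_a(w-2e^a)\ge(L-4)w.\tag{5}$$

If $U_N/M\le w\le U_N$, all $L$ corresponding procedures are active at $N$, and hence were never abandoned.

Consider the deterministic version. By Lemma 3, the $k$ most valuable optimal blocks have total value at most ALG. Every other optimal block therefore has value at most $\mathrm{ALG}/k$. Those with value below $\mathrm{ALG}/M$ contribute at most ALG in total.

The remaining values lie in $[\mathrm{ALG}/M,\mathrm{ALG}/k]$. Let $W$ be their sum. They involve at most $\ln(M/k)+L+1$ indices $a$, and each of these has $V_a\le\mathrm{ALG}$. Summing Lemma 4 over these indices and applying (5) gives

$$(L-4)W\le(L+4)\big(\ln(M/k)+L+1\big)\mathrm{ALG}.$$

Since $\mathrm{OPT}\le2\,\mathrm{ALG}+W$, the first claim follows.

In the randomized version, the optimal blocks with value below $U_N/M$ contribute at most ALG. Let $W$ be the sum of the other values. Each procedure is selected with probability $1/H$, and at most one selected procedure is active at $N$. Therefore

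$$(L-4)W\le(L+4)\sum_{a\text{ active at }N}V_a\le(L+4)H\,\mathbb E[\mathrm{ALG}],$$

which proves the second claim. ■

Together with Theorem 1, this gives the main result.

**Corollary 6.** *If $K\to\infty$ and $\ln K=o(M)$, then*

$$\rho(M,K)=(1+o(1))\ln\frac{M}{\ln K}.$$

*The same formula holds for additive instances alone. If also $K\ge\ln^2M$, a deterministic algorithm attains it.*

*Proof:* The assumptions imply that $\lambda\to\infty$, so Theorem 1 gives the lower bound. Let $L\to\infty$ slowly enough that $L=o(\lambda)$ and $(L+2)\kappa\le\sqrt K/2$.

If $K\ge\ln^2M$, then $H\le(L+2)\sqrt K$, and hence $H\kappa\le K/2$. Use the deterministic version with $k=\lfloor\log_2K\rfloor-1$, for which $\ln(M/k)=\lambda+O(1)$. If $K<\ln^2M$, then $H=(1+o(1))\lambda$ and $2+\kappa\le K$, so use the randomized version. In both cases, Theorem 5 gives the upper bound. ■

## VI. WORST-CASE PERFORMANCE OF GLA

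### A. A Guarantee for Monotone Utilities

We use two properties of GLA's selection rule.

**Lemma 7.** *The following hold once GLA has processed a node.*

*(a) For every candidate, some stored label has no more users and no smaller value.*

*(b) Suppose that all candidates with $b$ users have value at most $W$, and all with fewer users have value below $W$. If the candidates with $b$ users and value $W$ have $z$ distinct user sets, then bucket $b$ holds $\min\{K,z\}$ labels of value $W$, with distinct user sets.*

*Proof:* A candidate is rejected or evicted only in favor of a label with no more users and no smaller value. This gives (a).

In (b), a label of value $W$ is never evicted from bucket $b$. A candidate of value $W$ is rejected exactly when the bucket already holds its user set with value $W$, or is full of labels of value $W$. ■

**Theorem 8.** *For monotone utilities and every $K\ge1$, GLA has factor at most $2\sqrt{2M}$.*

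*Proof:* Let $w_1\ge w_2\ge\cdots$ be the block values of an optimal allocation. Suppose that it has at least $z=m(m+1)/2$ blocks. Arrange the $z$ most valuable ones from left to right, and split them into consecutive groups of sizes $1,\dots,m$. Let group $t$ end at node $j_t$, and put $j_0=0$.

We claim that node $j_t$ holds a label with at most $t$ users and value at least $tw_z$. By induction, such a label at $j_{t-1}$ omits some user of group $t$. By monotonicity, assigning $(j_{t-1},j_t]$ to that user adds at least $w_z$. Lemma 7(a) proves the claim.

Copying the last label to node $N$ gives $w_z\le\mathrm{ALG}/m$. The same bound holds for the $m+1$ indices $z,\dots,z+m$. Therefore

$$\mathrm{OPT}\le\mathrm{ALG}\sum_{1\le m\le\sqrt{2M}}\frac{m+1}{m}\le2\sqrt{2M}\,\mathrm{ALG}.\qquad\blacksquare$$

### B. A Matching Instance

The next instance offers $\Theta(M)$ prizes to distinct users. Just before each group of prizes, all competitive labels already contain the users who could collect them. A *chain* of labels is prepared for each group, and it takes the lead only when that group is about to appear.

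Put $s=\lceil\log_2K\rceil$, and assume that $M\ge64$ and $s\le M/4$. Define

$$n=\lfloor\sqrt M\rfloor-1,\quad f=M-2s-3n,\quad\beta=s+f,\quad\eta=\frac1{10nM},\quad\gamma=\frac{\eta}{2n^2}.$$

Then $f\ge n$. There are $2s$ *opening users*, and a user $x_{m,k}$ for each $1\le k\le m\le n$. We say that $x_{m,k}$ belongs to chain $m$ and layer $k$. These users number at most $M$, and spare users bring the total to $M$. For each $2\le k\le n$, choose a list $F_k$ of $f$ non-opening users outside chain $k$ and outside layers $k-1$ and $k$.

The instance is additive and has three types of channels.

- The *major* channels are $s$ opening channels and $c_1,\dots,c_n$. Each opening channel has rate $1$ for its own pair of opening users. Channel $c_k$ has rate $1+m\gamma$ for each $x_{m,k}$ with $m>k$, and rate $1+k\gamma+\eta$ for $x_{k,k}$.
- A *minor* channel has rate $\eta$ for one user, its owner.
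- A *prize* channel has rate $1/3$ for one user, its owner.

All other rates are zero. The opening channels come first, followed by $c_1$ and then by segments $2,\dots,n$. Segment $k$ begins with minor channels whose owners, in order, are

$$x_{k,k-1},\ F_k,\ x_{k,k};\quad x_{k+1,k-1},\ x_{k+1,k};\quad\dots;\quad x_{n,k-1},\ x_{n,k}.$$

It continues with $c_k$, and ends with one prize channel for each of $x_{k,1},\dots,x_{k,k-1}$. Thus $N=O(M^{3/2})$.

We identify each channel with the node of the same index. For $m>k$, let $e(m,k)$ be the minor channel of $x_{m,k}$ in segment $k+1$. Let $e(k,k)=c_k$. Define

$$W(m,k)=s+k(1+m\gamma)+(2k-1)\eta.$$

An allocation *collects* a channel if it assigns that channel to a user with positive rate on it. Its *coarse value* counts $1$ for each collected major channel and $1/3$ for each collected prize. The true value exceeds the coarse value by at most $nM\eta+n\eta+n^2\gamma<1/3$. Each user can collect at most one major channel and at most one prize.

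Let $h(j)$ be the number of major channels in $(0,j]$. An allocation within $(0,j]$ is *regular at $j$* if it collects all $h(j)$ major channels and no prize. Such an allocation has at least $h(j)$ users.

**Lemma 9.** *Let $1\le k\le m\le n$. Suppose that $h(j)=s+k$, and that $j<e(m',k)$ for all $m'>m$. An allocation that is regular at $j$ and has $s+k+t$ users has value at most $W(m,k)+t\eta$.*

*In case of equality, $c_1,\dots,c_k$ are collected by $x_{m,1},\dots,x_{m,k}$, and each of the $t$ users without a major channel collects a minor channel. If also $m>k$, the blocks of $x_{m,1},\dots,x_{m,k}$ cover all channels from $c_1$ through $e(m,k)$.*

*Proof:* In a regular allocation, no block contains two major channels. A block without a major channel earns at most $\eta$, since a user owns at most one minor channel per segment. The collectors of the opening channels earn $s$ in total.

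Let $x_{m_l,l}$ collect $c_l$. Beyond $1+m_l\gamma$, this user can earn $\eta$ at $e(m_l,l)$. For $l\ge2$, it can earn another $\eta$ on its minor channel in segment $l$. If any of these $2k-1$ bonuses is missed, the claimed bound holds strictly, because $n^2\gamma<\eta$.

Suppose that all bonuses are earned. If $l<k$ and $m_l>l$, then disjointness of the blocks and the order in segment $l+1$ give $m_l\le m_{l+1}$. If $m_l=l$, this inequality is automatic. Moreover, $e(m_k,k)\le j$ gives $m_k\le m$. Hence $m_l\le m$ for all $l$, which proves the bound.

Equality requires $m_l=m$ for all $l$, and a gain of $\eta$ for each additional user. If $m>k$, the minor channels of $x_{m,l-1}$ and $x_{m,l}$ are adjacent in each segment $l\le k$. This gives the last assertion. ■

Call a bucket *saturated at $W$* if it holds $K$ labels of value $W$ with distinct user sets.

**Lemma 10.** *On this instance, GLA satisfies the following at every node $j$.*

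*(A) Every candidate that has at most $\beta$ users and is not regular at $j$ has coarse value at most $h(j)-1/3$.*

*(B) Each bucket in the following table, with $t\ge0$, is saturated by regular labels, provided that its index is at most $\beta$.*

| Case | Node $j$ | Bucket | Value |
|---|---|---|---|
| 1 | $e(m,k)$, with $m>k\ge1$ | $s+k$ | $W(m,k)$ |
| 2 | $e(k,k-1)+t$, with $k\ge2$ and $t\le f$ | $s+k-1+t$ | $W(k,k-1)+t\eta$ |
| 3 | $c_k$ or a prize of segment $k$, with $k\ge2$ | $s+k+t$ | $W(k,k)+t\eta$ |

*Proof:* We prove both statements together by induction on $j$. Node $0$ is immediate.

*Statement (A).* A non-regular candidate without a prize misses a major channel, and we are done. Consider a candidate with a prize, and let its parent be at node $i$. By induction, the parent has coarse value at most $h(i)$.

If the last step collects no prize, the parent is non-regular. That step adds at most $h(j)-h(i)$ to the coarse value, so the claim follows from (A) at $i$.

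Otherwise, the last block belongs to some $x_{k,l}$ with $l<k$, and collects a prize of segment $k$. If $i<c_k$, this block contains $c_k$ without collecting it. The coarse value is then at most $h(j)-2/3$.

If $i\ge c_k$, then $i$ is a node of Case 3. By (B) and Lemma 9, all its labels in buckets $s+k,\dots,\beta$ contain $x_{k,l}$. The parent does not contain this user, so the candidate has at most $s+k\le h(j)$ users. Suppose that $a$ of them collect both a major channel and a prize, $p$ collect a major channel but no prize, and $z$ collect a prize but no major channel. A block of the first kind contains at least two major channels. Hence

$$2a+p\le h(j),\qquad a+p+z\le h(j).$$

The coarse value equals

$$\tfrac23(2a+p)+\tfrac13(p+z)\le h(j)-a/3,$$

which suffices if $a\ge1$. If $a=0$, then $z\ge1$, and the coarse value $p+z/3$ is at most $h(j)-2/3$.

*Statement (B).* By (A), non-regular candidates with at most $\beta$ users have true value below $h(j)$. This is below the tabulated value. Lemma 9 bounds the regular candidates, and shows that those in lower buckets also fall below the tabulated value. By Lemma 7(b), it remains to exhibit $K$ candidates with distinct user sets that attain it.

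At an opening node $l\le s$, each user earns at most $1$, and each channel offers a choice of two new users. Repeated application of Lemma 7(b) shows that bucket $l$ holds $\min\{K,2^l\}$ labels of value $l$ with distinct user sets. Thus bucket $s$ at node $s$ is saturated at $s$. For $s=0$, it holds the empty label.

In Case 1, start from these labels if $k=1$. If $k\ge2$, start from the labels of Case 1 at $e(m,k-1)$, which by Lemma 9 contain only opening users and $x_{m,1},\dots,x_{m,k-1}$. Give $x_{m,k}$ the block that extends to $e(m,k)$. This produces $K$ candidates of value $W(m,k)$.

Case 2 with $t=0$ is an instance of Case 1. For any $t$, Lemma 9 shows that a label attaining the value in Case 2 consists of $s$ opening users, $x_{k,1},\dots,x_{k,k-1}$, and the first $t$ users of $F_k$. Assigning the next channel to the next user of $F_k$ therefore produces the candidates for $t+1$.

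In Case 3 at $c_k$, start from the labels of Case 2 with the same $t$. Give $x_{k,k}$ the block that extends to $c_k$. This adds $1+k\gamma+2\eta$, as required. At the prize nodes, copy the labels from $c_k$. ■

**Theorem 11.** *For every $K\ge1$, the worst-case factor of GLA on additive instances is*

$$\Omega\Big(\frac{M}{\sqrt M+\ln K}\Big).$$

*For $1\le K\le2^{\sqrt M}$, its worst-case factor is $\Theta(\sqrt M)$, both on additive and on monotone instances.*

*Proof:* If $M<64$ or $s>M/4$, the claimed lower bound is at most a constant and there is nothing to prove. Otherwise, use the instance above.

By Lemma 10(A), every stored label with at most $\beta$ users has coarse value at most $s+n$. A label with more users has an ancestor with exactly $\beta$ users. At most $M-\beta=s+3n$ users are added after that ancestor, and each adds at most $4/3$ to the coarse value. Thus

$$\mathrm{ALG}\le s+n+\tfrac43(s+3n)+\tfrac13\le3s+5n+1.$$

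The prizes have distinct owners, so $\mathrm{OPT}\ge n(n-1)/6$. This proves the lower bound. Theorem 8 supplies the upper bound. ■

## VII. CONCLUDING REMARKS

For $K\to\infty$ and $\ln K=o(M)$, the best factor of one-pass labeling for **Max-Utility** is asymptotic to $\ln(M/\ln K)$. At fixed per-channel power, the selection rule matters much more than the label budget. A deterministic rule with about $\ln^2M$ labels per node has factor $(1+o(1))\ln M$, whereas GLA has factor $\Theta(\sqrt M)$ even with $2^{\sqrt M}$ labels per bucket.

These bounds concern the labeling framework. They do not restrict algorithms that withdraw assignments, such as those in [2]–[4]. They are also worst-case bounds, and are consistent with the small gaps observed under random fading in [1]. Two questions remain open here.

- For bounded $K$, Theorem 1 gives the lower bound $(1-o(1))\ln M$, but we have not matched its leading constant.
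- When the user power limit binds, the Shannon utility need not be monotone. Theorem 8 then does not apply, and GLA's factor may exceed the order $\sqrt M$.
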